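# FINITE STATE MULTI-ARMED BANDIT PROBLEMS WITH A VARYING DISCOUNT FACTOR

Claude

*Autonomous unpublished manuscript*

We let the discount factor of the finite state multi-armed bandit problem depend on an observed finite Markov chain with rational data, and we determine the complexity of exact optimization for every fixed chain. It is polynomial if, from every initial state, the factor stops changing after a bounded number of periods. In every other case the problem is EXPTIME-complete, and inputs of length $L$ with $N$ projects require time $L^{\Omega(N)}$. The standard linear program on the product state space is then optimal up to a constant factor in the exponent. We also prove PSPACE-hardness for summable deterministic discounting whose one-period factors are distinct rationals in $(0,1)$, computable in polynomial time.

**1. Introduction.** A decision maker has $N$ independent projects and works on exactly one in each period. Project $\nu$ has $K_\nu$ states, and different projects have disjoint state spaces. Working on a project in state $i$ earns $r_i$ and sends it to state $j$ with probability $p_{ij}$. The other projects do not move. We write $x(t)=(x_1(t),\dots,x_N(t))$ for the states and $r(t)$ for the reward at time $t$.

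With a constant discount factor, the index rule of Gittins and Jones (1974) is optimal. Chen and Katehakis (1986) obtained each index from one small linear program. Their programs have $\sum_\nu K_\nu^2$ constraints altogether, against $N\prod_\nu K_\nu$ for the standard program (Derman 1970). We ask how much of this saving can be kept, by any method, when the interest rate varies.

Let $z(t)$ be a Markov chain on a finite set $Z$ with rational transition matrix $Q$. We call it the *environment*. It is observed, and it evolves independently of the projects and the decisions. Each $z\in Z$ has a rational discount factor $\alpha(z)\in(0,1)$. The objective is

$$E\Big[\sum_{t=0}^\infty D(t)r(t)\Big],\qquad D(t)=\alpha(z(0))\cdots\alpha(z(t-1)).$$

We regard $(Z,Q,\alpha)$ as fixed. An *instance* consists of the projects, with rational data, and the initial states $z(0),x(0)$. The *value question* asks whether the optimal value is at least a given rational number. The *choice question* asks whether a given project is an optimal first choice. The length of the input is denoted by $L$.

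We show that there are only two kinds of environment (Theorem 1). If the discount factor is sure to be constant from some fixed time on, whatever $z(0)$ is, both questions can be answered in polynomial time. Otherwise both are EXPTIME-complete and require deterministic time $L^{\Omega(N)}$. This lower bound uses no unproved hypothesis. It applies, for example, to any two distinct factors that alternate, or are chosen by coin tossing, or between which there is a single switch at a geometrically distributed time. Theorem 2 treats deterministic discounting that is not generated by a finite chain, including $D(t)=(1+t)^{-2}$ and $D(t)=(2^{-t}+3^{-t})/2$.

The closest earlier result is that of Berry and Fristedt (1985, Chapter 6): among regular discount sequences, only geometric ones make the index rule optimal in general. This does not exclude other efficient methods. Discounting that depends on the state of the project being worked on remains tractable; see Denardo, Feinberg and Rothblum (2013). Papadimitriou and Tsitsiklis (1999) proved PSPACE-hardness for restless bandits and EXPTIME-completeness for the control of queueing networks. Here, by contrast, idle projects are frozen, and neither rewards nor transitions depend on the environment. Gan *et al.* (2023) proved EXPTIME-hardness for equilibria of a Markov decision process with time-varying discounting, using a switching time written in binary.

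The game in §3 is a variant of constructions of Stockmeyer and Chandra (1979) and Muscholl and Walukiewicz (2008). Its use with a fixed number of tokens follows Adachi, Iwata and Kasai (1984). In §4 we use the product formula of Whittle (1980) in reverse, to design projects with a prescribed value function.

**2. Changing the environment.** We need an auxiliary class of problems in which rewards may depend on $z$. A *pair* $(A,\mathcal V)$ consists of a nonnegative rational matrix $A$ on a finite set $Z$, with row sums $\alpha(z)<1$, and a subspace $\mathcal V\subseteq\mathbb Q^Z$ containing the constants. In an instance of the pair, each reward $r_i(\cdot)$ belongs to $\mathcal V$. The optimal value is the unique solution of

$$U(z,x)=\max_\nu\Big\{r_{x_\nu}(z)+\sum_{z'}A_{zz'}\,P_\nu U(z',x)\Big\},\tag{1}$$

where $P_\nu$ takes the expectation over one transition of project $\nu$. The problem of §1 is the pair $(A,\mathbb Q)$, where $A_{zz'}=\alpha(z)Q_{zz'}$ and $\mathbb Q$ stands for the constant functions. Paths, cycles and closed sets refer to the positive entries of $A$. Loops count as cycles, and every state leads to itself.

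For $F\subseteq Z$ and $G=Z\setminus F$, the environment watched only on $F$ has matrix

$$A_F=A_{FF}+A_{FG}(I-A_{GG})^{-1}A_{GF}.$$

Its row sums are at most the corresponding row sums of $A$. One state of $F$ leads to another, or lies on a cycle, under $A_F$ exactly when it does under $A$.

Write $(A',\mathcal V')\preceq(A,\mathcal V)$ if instances of the first pair can be converted in polynomial time into instances of the second in the following way. At most a constant number of projects is added, the optimal first choices are unchanged, and the value changes by a rational number computed in the conversion. This relation is transitive. It holds trivially when we restrict to a closed subset of $Z$ or to a subspace of $\mathcal V$.

LEMMA 1. *Consider a Markov decision problem with bounded rewards, finite action sets and one-period discount factors at most $\bar\alpha<1$. Suppose that all rewards are at most $\rho$, and that every state has an action with reward at least $-\rho$. Then no action with reward below $-2\rho/(1-\bar\alpha)$ is optimal.*

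PROOF. All optimal values lie between $-\rho/(1-\bar\alpha)$ and $\rho/(1-\bar\alpha)$. Such an action, followed by optimal play, earns less than the lower bound. ∎

Whenever we take a number "large" in order to apply Lemma 1, the lemma provides an explicit choice of polynomial length.

LEMMA 2. a. $(A/2,\ \mathcal V+A\mathcal V)\preceq(A,\mathcal V)$.

b. *Fix a project with states $k$ and rewards in $\mathcal V$. Suppose that, when one may either work on it or rest for reward zero, exactly one of these actions is optimal at each $(z,k)$. Let $\hat A$ be the discounted transition matrix of $(z,k)$ under the optimal policy, and let $F\ne\emptyset$ be the set where it rests. Then $(\hat A_F,\mathcal V)\preceq(A,\mathcal V)$, where functions of $z$ are regarded as functions on $F$.*

c. *If $s\in\mathcal V$ and $F=\{z:s(z)\ge0\}\neq\emptyset$, then $(A_F,\mathcal V)\preceq(A,\mathcal V)$.*

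PROOF. a. Write the given rewards as $r_i=a_i+\frac12Ab_i$ with $a_i,b_i\in\mathcal V$, and modify each project as follows. State $i$ pays $a_i$. With probability $\frac12$ it makes its original transition, and otherwise it moves to a new state $i^*$. This state pays $M+b_i$ and moves to a new absorbing state that pays $M$.

Once some project is in a new state, this remains so forever. On that part of the state space, subtract $M$ from all rewards and apply Lemma 1. For large $M$ it is never optimal there to work on a project in an old state. Hence, if one project is in $i^*$ and the others are in old states, the value is $b_i+Mw$, where $w=(I-A)^{-1}\mathbf 1$.

When all projects are in old states, (1) therefore becomes the equation for the matrix $A/2$ and the rewards $r_i+\frac12MAw$. The extra term adds $\frac12M(I-A/2)^{-1}Aw$ to the value and does not affect the maximizers.

b. Let $U_0(z,k)$ be the value of the one-project problem. Let $\Delta_{\rm work}$ and $\Delta_{\rm rest}$ be the amounts by which the two actions fall short in its optimality equation. At each $(z,k)$ one is zero and the other is positive.

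Add this project to the given instance, with its rewards multiplied by $M$. Then $U-MU_0$ solves the optimality equation in which the added project pays $-M\Delta_{\rm work}$ and an original state $i$ pays $r_i-M\Delta_{\rm rest}$. By Lemma 1, for large $M$ only original projects are chosen on $F$, and only the added project is chosen off $F$. Eliminating the states off $F$ gives (1) for $\hat A_F$.

c. Apply (b) to a one-state project with reward $-s-\sigma$, where $\sigma>0$ is smaller than every nonzero $|s(z)|$. ∎

Call $z$ *settled* if $\alpha$ is constant on the set of states to which $z$ leads. Call a pair *two-phase* if $\mathcal V$ contains a function $s\ge0$ such that:

(i) the set $B=\{z:s(z)=0\}$ is closed, and its rows all have the same sum $\gamma>0$;

(ii) some $z^0\notin B$ lies on a cycle and leads to $B$.

LEMMA 3. *Suppose that $A$ has positive row sums and that some unsettled state lies on a cycle. Then there is a two-phase pair $(A',\mathcal V')\preceq(A,\mathbb Q)$.*

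PROOF. Let $z^0$ be such a state, and let $C$ be a closed irreducible class to which it leads.

*Case 1: $\alpha$ is not constant on $C$.* Restricting to $C$, we may assume that $A$ is irreducible. We use induction on $|Z|$. Put $s=\alpha-\min\alpha$, $B=\{s=0\}$ and $\tilde A=A/2$. By Lemma 2(a),

$$(\tilde A,\operatorname{span}\{\mathbf 1,s\})\preceq(A,\mathbb Q).$$

The matrix $\tilde A_B$ is irreducible, has positive row sums, and has fewer states than $A$. If its row sums are not all equal, apply Lemma 2(c) to $-s$ and use the induction hypothesis.

Suppose instead that they all equal $\gamma$. Take $\sigma>0$ smaller than every positive value of $s$. Consider a project with two states. State 1 pays $\sigma-s$ and moves to state 2 with probability $\frac12$. State 2 is absorbing and pays $\varepsilon(s-\sigma)$.

When $\varepsilon=0$ we have $0\le U_0(\cdot,1)\le2\sigma$, since state 1 is worked on at most twice in expectation. The advantage of working over resting in state 1 is then

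$$\sigma-s-\tfrac12\tilde AU_0(\cdot,1).$$

This is positive on $B$ and negative off $B$. Fix a rational $\varepsilon>0$ so small that these signs persist. In state 2, working is strictly optimal off $B$ and resting is strictly optimal on $B$. Thus Lemma 2(b) applies with

$$F=\{(z,1):z\notin B\}\cup\{(z,2):z\in B\}.$$

The second set is the zero set of $s$ in $F$. It is closed and has matrix $\tilde A_B$. By irreducibility, every state of the first set lies on a cycle and leads to the second. The resulting pair is two-phase.

*Case 2: $\alpha=\alpha_*$ on $C$.* Since $z^0$ is unsettled, it leads to some $z^1$ with $\alpha(z^1)\ne\alpha_*$. Take $z^1=z^0$ if possible. Choose the sign in $s_0=\pm(\alpha-\alpha_*)$ so that $s_0(z^1)>0$. Then $F=\{s_0\ge0\}$ contains $z^0$, $z^1$ and $C$. With $A_1=(A/2)_F$, Lemma 2(a),(c) gives

$$(A_1,\operatorname{span}\{\mathbf 1,s_0\})\preceq(A,\mathbb Q).$$

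The function $\alpha_*/2-A_1\mathbf 1$ is nonnegative where $s_0=0$, and it vanishes on $C$. Put

$$s_1=\alpha_*/2-A_1\mathbf 1+Ms_0,\qquad s=\sum_{j=0}^{|F|}A_1^js_1,$$

with $M$ so large that $s_1>0$ wherever $s_0>0$. Then $s_1\ge0$. The zero set $B$ of $s$ consists of the states that lead only to zeros of $s_1$. It is closed, contains $C$, and excludes $z^0$. Every row of $A_1$ in $B$ sums to $\alpha_*/2$.

After $l=|F|+1$ further applications of Lemma 2(a), the matrix is $2^{-l}A_1$ and the reward space contains $s$. This pair is two-phase. ∎

**3. An avoidance game.** An *avoidance game* is played on $N$ disjoint directed graphs. Each graph carries one token, and every vertex has a successor. There is a list of forbidden *patterns*, each specifying the positions of between one and five tokens. At each move the controller names a graph, and an opponent moves its token along an edge. A strategy of the controller is *winning* if no forbidden pattern ever occurs.

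We simulate alternating Turing machines with a read-only input and one binary work tape. We assume that every branch halts and that each nonhalting configuration has two successors, possibly equal. Fix an input and divide the work tape into $d$ blocks. A configuration is then a vector $y=(y_0,\dots,y_d)$, where $y_0$ records the machine state and head positions, and $y_j$ records block $j$. Suppose that each coordinate is coded in $\{0,\dots,H-1\}$, with $H\ge3$.

LEMMA 4. *In time polynomial in $d$, $H$ and the input length, one can construct avoidance games of both the following kinds, each with $2d+3$ graphs.*

a. *A game that has a winning strategy if and only if the machine accepts.*

b. *A game that has a winning strategy, and has one beginning with a specified graph if and only if the machine accepts.*

PROOF. a. For $e\in\{0,1\}$, define the *permitted successors* of $y$ as follows. They are both successors if $y$ is existential, the $e$th successor if $y$ is universal, and $y$ itself if $y$ is accepting. A rejecting configuration has none.

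The statement that $y'$ is permitted is a conjunction, over $1\le j\le d$, of conditions on $(e,y_0,y_0',y_j,y_j')$. The condition for the block under the head checks the transition, and the others say that $y_j'=y_j$.

Use $2d+2$ *registers* to hold $y$ and $y'$. Each is a directed cycle on $0,1,\dots,2H-1$, and position $2h$ represents the value $h$. The remaining graph is the *control*. Its initial vertex has two successors, corresponding to $e=0,1$. Each begins a path that carries out the following steps and returns to the initial vertex:

1. Set $y_1',\dots,y_d',y_0'$, in this order.
2. Test that $y'$ is a permitted successor of $y$.
3. Set $y_0,\dots,y_d$.
4. Test that $y=y'$.

A test is one control vertex. We forbid its occurrence together with any register values that violate one of its conditions. These patterns involve at most five tokens.

Setting a register takes three consecutive control vertices. They forbid, respectively, only positions $1$, $3$ and $1$ of that register. Every other control vertex forbids all its odd positions. The register therefore cannot move except while it is being set. During those three vertices the controller can move it to $0$, then to $2$, and then to any even position. Fewer than $2H$ register moves are possible at any one control vertex, so the controller cannot stall.

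Start with the initial configuration in both $y$ and $y'$. A play without forbidden patterns consists of infinitely many rounds. In each round the opponent chooses $e$, and the controller replaces $y$ by any permitted successor. As all branches halt, the controller can continue forever exactly when the machine accepts.

b. The dual machine interchanges existential with universal states and acceptance with rejection, so it accepts the complement. Apply (a) to a machine whose first step is an existential choice between the given machine and its dual, leaving the tape unchanged. Code the two resulting values of $y_0'$ as $1$ and $2$, respectively.

Start the game in the first round, with $y_j'=y_j$ for $j\ge1$, with the control at the third vertex that sets $y_0'$, and with that register at position $2$. Moving the control commits to the given machine. Moving the register twice and then the control commits to its dual. Exactly one of these choices wins. ∎

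**4. Markov discounting.** We now encode the game in a bandit problem. The game is played while the environment is outside $B$. The value of the classical bandit problem inside $B$ supplies the penalty for a forbidden pattern.

LEMMA 5. *Fix a two-phase pair. From an avoidance game with $N\ge2$ graphs one can compute in polynomial time an instance with $N$ projects and a rational $\theta$ with the following properties.*

a. *The value is at least $\theta$ if and only if there is a winning strategy.*

b. *If there is one, project $\nu$ is an optimal first choice if and only if some winning strategy begins with graph $\nu$.*

PROOF. Let $s,B,\gamma,z^0$ be as in the definition of a two-phase pair.

*Construction.* We define functions $\ell_0,\dots,\ell_m$ on the union of the vertex sets.

- The function $\ell_0$ is zero.
- For each forbidden pattern $(i_1,\dots,i_q)$ and each $\xi\in\{-1,1\}^q$ with $\prod_j\xi_j=1$, include the function equal to $\xi_j$ at $i_j$ and to zero elsewhere.
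- For each graph $\nu$, include two functions $h_\nu$ and $-h_\nu$ supported on that graph, to be chosen below.

For $0\le c\le m$ put

$$u_c=\frac{\gamma}{2-\gamma}\Big(1-\frac c{m+1}\Big),\qquad \omega_c=u_c^{-N}.$$

The numbers $\omega_cu_c$ are distinct. We can therefore choose the $h_\nu$, by solving one linear equation at each vertex, so that

$$\sum_c\omega_cu_c\,\ell_c(i)=0\quad\text{for every vertex } i.\tag{2}$$

Let $P$ be the transition operator that chooses a successor uniformly. Define

$$f_c=u_c(1+\eta\ell_c),\qquad g_c=\frac2\gamma f_c-Pf_c,\qquad \eta=\frac{\gamma}{8(m+1)\big(1+\max_{c,i}|\ell_c(i)|\big)}.$$

Then $0<f_c<1$, and $g_c$ differs from $1-c/(m+1)$ by less than $1/(2m+2)$. Setting $g_{m+1}=0$, we have

$$1=g_0>g_1>\dots>g_m>g_{m+1}.$$

Project $\nu$ has the vertices of graph $\nu$ as its *live* states. It also has $m+1$ absorbing *dead* states, labelled $0,\dots,m$. A live state $i$ pays zero. It moves according to $P$ with probability $\frac12$, and to dead state $k$ with probability $\frac12(g_k(i)-g_{k+1}(i))$. Dead state $k$ pays

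$$Ms(z)-\kappa_k,\qquad\text{where }\kappa_k=\sum_{c\le k}\omega_c$$

and $M$ is large. The environment starts at $z^0$, and the projects start at the initial token positions. All these numbers have polynomial length.

We record three properties. First, given that a project dies from state $i$, the mean of $\kappa_k$ is

$$\sum_c\omega_cg_c(i)=\Big(\frac2\gamma I-P\Big)\Big(\sum_c\omega_cf_c\Big)(i).$$

By (2), this is a constant $\bar\kappa$, the same for all $i$.

Second, extend $f_c$ to dead states by $f_c(k)=1$ for $k\ge c$ and $f_c(k)=0$ otherwise. Put

$$\Psi(x)=\sum_{c=0}^m\omega_c\prod_{\nu=1}^Nf_c(x_\nu).$$

After a transition from a live state, the expectation of $f_c$ is $\frac12Pf_c+\frac12g_c=f_c/\gamma$. Thus

$$P_\nu\Psi(x)=\Psi(x)/\gamma\quad\text{if } x_\nu \text{ is live}.\tag{3}$$

Third, if all projects are live, then $\Psi(x)=\sum_c\prod_\nu(1+\eta\ell_c(x_\nu))$. The terms for $h_\nu$ and $-h_\nu$ add to 2. For a pattern of size $q$, the sum of $\prod_{j\in J}\xi_j$ over its sign vectors is $2^{q-1}$ when $J$ is empty or is all of $\{1,\dots,q\}$, and is zero otherwise. Consequently

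$$\Psi(x)=m+1+\sum_{\text{patterns occurring in }x}2^{q-1}\eta^{q},\tag{4}$$

where $q$ is the size of the pattern.

*The value in $B$.* We claim that

$$U(z,x)=-\Psi(x)/(1-\gamma),\qquad z\in B.\tag{5}$$

Since $B$ is closed, it suffices to check (1) there. By (3), every live project gives equality. If a project is in dead state $k$, the terms of $\Psi$ with $c>k$ vanish, so $\Psi(x)\le\kappa_k$. This is the required inequality $-\kappa_k+\gamma U\le U$. If all projects are dead, equality holds for one with the smallest label. This proves (5).

*The value outside $B$.* Let $\zeta$ be the time at which the environment enters $B$. On the states with at least one dead project, subtract $Ms(z)$ from all rewards and apply Lemma 1 with $\rho=\kappa_m$. For large $M$, no live project is chosen there before $\zeta$. We may therefore restrict attention to policies that, after the first death, work on the dead project until $\zeta$, and that act optimally from $\zeta$ on.

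Condition on the path of the environment. For $t\le\zeta$, all projects are live at time $t$ with probability $2^{-t}$, whatever the policy. Writing $R=Z\setminus B$, the expected discounted reward before $\zeta$ is therefore

$$\sum_{t\ge0}(1-2^{-t})\big(A_{RR}^{\,t}(Ms-\bar\kappa)\big)(z^0).\tag{6}$$

This does not depend on the policy.

Let $v(z)=E_z[D(\zeta);\zeta<\infty]$. Then $v=1$ on $B$ and $v=Av$ on $R$. Put $Y(t)=D(t)v(z(t))\Psi(x(t))$, and let $\mathcal E_t$ be the event that $t<\zeta$ and all projects are live at time $t$.

For $t<\zeta$, the conditional expectation of $Y(t+1)$ is $Y(t)/\gamma$ on $\mathcal E_t$, by (3), and is $Y(t)$ otherwise. Since $D(t)$ tends to zero geometrically, summation gives

$$E[D(\zeta)\Psi(x(\zeta));\zeta<\infty]=Y(0)+\frac{1-\gamma}{\gamma}\sum_{t\ge0}E[Y(t);\mathcal E_t].$$

Together with (5) and (6), this shows that the value of the policy is

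$$\theta-\frac1\gamma\sum_{t\ge0}E\Big[D(t)\,v(z(t))\,\big(\Psi(x(t))-m-1\big);\ \mathcal E_t\Big],\tag{7}$$

where $\theta$ is the quantity (6) minus

$$\frac{Y(0)}{1-\gamma}+\frac{m+1}{\gamma}\sum_{t\ge0}2^{-t}\big(A_{RR}^{\,t}v\big)(z^0).$$

The series are matrix geometric series, so $\theta$ is rational and computable in polynomial time.

By (4), every term of the sum in (7) is nonnegative. Following a winning strategy while $\mathcal E_t$ holds makes them all zero.

Conversely, suppose that a deterministic policy attains $\theta$. Consider its choices when the environment repeatedly traverses a cycle through $z^0$ and no project dies. These choices define a strategy in the game. The cycle avoids $B$, the function $v$ is positive along it, and every finite play of this strategy has positive probability. By (4) and (7), no such play contains a forbidden pattern. The strategy is therefore winning.

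Both correspondences preserve the first choice, and every optimal first choice begins some deterministic optimal policy. This proves (a) and (b). ∎

THEOREM 1. *Fix a finite environment with rational transition probabilities and rational discount factors in $(0,1)$. Its initial state is part of the input.*

a. *If every state on a cycle is settled, the optimal value and all optimal first choices can be computed in polynomial time.*

b. *Otherwise, the value question and the choice question are EXPTIME-complete. Moreover, there is a $\delta>0$ such that, for every sufficiently large $N$, neither can be decided in deterministic time $O(L^{\delta N})$ on inputs with at most $N$ projects.*

The condition in (a) is equivalent to the one stated in §1. If it holds, $z(|Z|)$ is settled, because by then some state has been repeated. If it fails, the environment can follow a cycle for arbitrarily long and change its discount factor afterwards.

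PROOF. a. From a settled state the problem is the classical one. Let $\phi_i(\lambda)$ be the value of a single project in state $i$ with the option of retiring for a lump sum $\lambda$. This function is piecewise linear, with breakpoints only at indices of that project. If $\lambda_0$ and $\lambda_1$ are the smallest and largest of all the indices, the formula of Whittle (1980) gives the optimal value as

$$\lambda_1-\int_{\lambda_0}^{\lambda_1}\prod_\nu\phi'_{x_\nu}(\lambda)\,d\lambda.$$

The indices, and the values of the $\phi_i$ at them, are given by linear programs of polynomial size (Chen and Katehakis 1986). The integrand is constant between consecutive indices, so the value is computable in polynomial time.

For a general initial state, apply (1) recursively through the first $|Z|$ periods. This requires $L^{O(|Z|)}$ evaluations at settled states.

b. The standard linear program for (1) has $|Z|N\prod_\nu K_\nu$ constraints. Solving it answers both questions in time $L^{O(N)}$, so both are in EXPTIME.

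For the lower bounds we use the simulation of Chandra, Kozen and Stockmeyer (1981). Let $T(n)$ be of the form $n^k$ or $2^{n^k}$. A language decidable in deterministic time $T(n)$ is accepted by an alternating machine that halts on all branches and uses at most $c_0\log T(n)+O(1)$ binary work cells. Here $c_0$ is absolute: the work tape holds only a time and a position in the computation table.

For a language in EXPTIME, use blocks of one cell. Then $d$ and $H$ are polynomial in $n$. Lemmas 4, 5 and 3 reduce the language in polynomial time to each of the two questions.

Next, by the hierarchy theorem of Hartmanis and Stearns (1965), for every $k$ there is a language decidable in time $O(n^{3k})$ but not in time $O(n^k)$. Use blocks of $\lceil\log_2n\rceil$ cells. Then $d=O(k)$, and we may take $H=n^2$ for large $n$. The same reductions produce inputs with at most $c_1k$ projects in time $O(n^{c_2})$, where $c_1$ and $c_2$ do not depend on $k$.

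Given a large $N$, take $k=\lfloor N/c_1\rfloor$ and $\delta=1/(2c_1c_2)$. An algorithm running in time $O(L^{\delta N})$ would decide the language in time

$$O\big(n^{c_2}+n^{N/(2c_1)}\big)=O(n^k),$$

which is impossible. ∎

**5. Deterministic discounting.** Fix rational numbers $\alpha_t\in(0,1)$ that are computable in time polynomial in $t$. Put $D(t)=\alpha_0\cdots\alpha_{t-1}$, and assume that $\sum_tD(t)<\infty$. An instance now specifies its starting time, in unary. Call $n$ *good* if the words

$$(\alpha_t,\alpha_{t+1},\dots,\alpha_{t+n^2-1}),\qquad 0\le t<6n,$$

are distinct.

LEMMA 6. *If $(\alpha_t)$ is not eventually periodic, infinitely many $n$ are good.*

PROOF. Suppose that a large $n$ is not good. Then there is a $p$ with $0<p<6n$ such that $\alpha_t=\alpha_{t-p}$ for $6n\le t\le n^2$. Let $T\ge6n$ be the first time at which this equality fails, so that $T>n^2$. We show that $n'=\lfloor T/12\rfloor$ is good.

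If it is not, there is a $p'$ with $0<p'<6n'\le T/2$ such that $\alpha_t=\alpha_{t-p'}$ for $6n'\le t\le n'^2$. For large $n$ this range contains $T$ and $T-p$, and also $6n\le T-p'<T$. Hence

$$\alpha_T=\alpha_{T-p'}=\alpha_{T-p'-p}=\alpha_{T-p},$$

contrary to the choice of $T$. ∎

THEOREM 2. *Under the assumptions of this section, the following hold.*

a. *If $(\alpha_t)$ is eventually constant, the value question is decidable in polynomial time.*

b. *If it is eventually periodic but not eventually constant, the value question is EXPTIME-complete.*

c. *Otherwise there is a polynomial time map which, for infinitely many $n$, reduces the truth of all quantified Boolean formulas of length $n$ to the value question. If all large $n$ are good, in particular if the $\alpha_t$ are distinct, the value question is PSPACE-hard.*

PROOF. Eventually periodic sequences are generated by finite environments, so (a) and (b) follow from Theorem 1.

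For (c), we take formulas in prenex conjunctive normal form, whose truth is PSPACE-complete (Stockmeyer and Meyer 1973). By Lemma 6 it suffices to treat a good length $n\ge2$. We start at time zero.

*Rewards that depend on time.* The expressions

$$s_t=\sum_{l=1}^{n^2}y^l\,D(t+l)/D(t)$$

are distinct polynomials in $y$ for $0\le t<6n$. By trying $O(n^4)$ positive integers, find a $y$ at which their values are distinct. Use this $y$ to define $s_t$ for all $t$.

Suppose we are given projects with numbers $a_i,b_i$ attached to their states, which we call *ordinary*. Let state $i$ pay $a_i-M$ and make its given transition with probability $\frac12$. Otherwise let it enter a new path paying $2b_iy,\dots,2b_iy^{n^2}$, followed by an absorbing state paying zero.

Let $\rho$ bound every $|a_i|$ and the total absolute reward on each new path, and take $M>(N+2)\rho$. Suppose that some project has left its ordinary states by time $t$. Continuing it earns at least $-\rho D(t)$. Choosing a project in an ordinary state earns at most $((N+1)\rho-M)D(t)$ from then on, which is less. Thus the first path entered is followed without interruption.

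The problem is therefore equivalent to the one on the ordinary states with rewards $a_i-M+b_is_t$ and weights $2^{-t}D(t)$.

Give each ordinary state a *date* $h<6n$ and a *bonus* $w\in\{0,1\}$, with $w=0$ unless $h<4n$. Choose its coefficients so that

$$a_i+b_is=\Lambda(2s_hs-s_h^2)+w\,2^h/D(h).$$

For every $h<6n$, include a project with a single ordinary state, of date $h$ and bonus zero. Subtract from every reward at time $t$ the quantity

$$e_t=-M+\Lambda\max_{h<6n}(2s_hs_t-s_h^2).$$

Reward zero is now always available, and no state pays more than $w2^h/D(h)$. For $t<6n$ a state pays exactly

$$w2^h/D(h)-\Lambda(s_t-s_h)^2.$$

By Lemma 1, for large $\Lambda$ a state is chosen before time $6n$ only at its own date. It then contributes exactly its bonus. All later periods together contribute at most $2^{1-2n}$, and can be made to contribute zero.

*Encoding the formula.* Allocate consecutive dates in four groups: an opening date for each variable, in quantifier order; a date for each occurrence of a literal; a date for each clause; and a closing date for each variable. At most $4n$ dates are needed.

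For each variable and truth value, define a *route*. It is a path of states whose dates are those of the literal occurrences made false by that value, in increasing order, followed by the closing date of the variable. Its last state has bonus 1. Now create the following projects.

- An existential variable has two projects. Both begin at its opening date, and each then follows one of its two routes.
- A universal variable has one project. It begins at its opening date and then takes either route with probability $\frac12$.
- A literal occurrence has one project. Its first state has the date of that occurrence. Its second has the date of its clause and bonus 1.

All other bonuses are zero. A completed project enters an absorbing ordinary state of date zero.

Let $W$ be the number of variables plus the number of clauses. At most $W$ bonuses can be collected before time $6n$. To collect all of them, one route must be completed for every variable. These routes occupy the dates of all false literal occurrences. The bonus of a clause can then be collected exactly when it has a true literal. Each existential value is chosen with knowledge of precisely the preceding universal values.

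Thus $W$ bonuses can be collected with certainty if the formula is true. If it is false, every deterministic policy misses a bonus with probability at least $2^{-n}$. The optimal value, less $\sum_t2^{-t}D(t)e_t$, is at least $W$ in the first case. In the second it is at most

$$W-2^{-n}+2^{1-2n}\le W-2^{-n-1}.$$

The $|e_t|$ have a common bound of polynomial length. The series can therefore be computed to within $2^{-n-3}$ from polynomially many terms. Adding $W-2^{-n-2}$ to the result gives a rational threshold that separates the two cases. ∎

REMARKS. Consider any method that writes down a linear program, solves it, and reads off an optimal choice. Suppose that the first and last steps take time polynomial in $L$ and in the length of the program. Since linear programs can be solved in polynomial time, under the hypothesis of Theorem 1(b) the program must have length $L^{\Omega(N)}$ in the worst case. Among finite environments, a polynomial size formulation of this kind therefore exists only in case (a).

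Our results, like the index theorem, concern exact optimization. The differences in value used in the reductions can be extremely small relative to the rewards, and the theorems do not exclude efficient approximation to a fixed additive accuracy when rewards are bounded.
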